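# The Exact Complexity of Information Design with Framing

Claude

*Autonomous unpublished manuscript*

## Abstract

In the framing model of Dütting et al. (2025), a sender uses wording to select the receiver's prior from a set $B$ of inducible beliefs, and also commits to a signaling scheme. They leave open the exact complexity of optimizing the two together. We determine it for polytopes $B$ that contain a full-support belief, with exact obedience and no bound on the number of actions.

Fix any efficiently constructible family of such polytopes, one for each number $n$ of states. Deciding whether the sender can reach a given utility is NP-hard as soon as the polytopes have positive dimension. It is NP-complete if that dimension is also bounded. It is complete for the existential theory of the reals ($\exists\mathbb R$) if the dimension is at least $n^{\varepsilon}$. In these last two cases, optimizing the framing alone is in P and in NP, respectively.

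The same lower bounds hold for a sender with state-independent utility, unless $B$ is the whole simplex. For such a sender the difficulty comes from commitment: under mediation or cheap talk, the decision problem is solvable in polynomial time on every polytope.

## 1 Introduction

Bayesian persuasion [12] is computationally simple. Once the receiver's prior is given, the best signaling scheme solves a linear program [7]. But the prior need not be given, since wording can move it before any evidence arrives. Dütting, Hossain, Lin, Paes Leme, Ravindranath, Xu and Zuo [8] model this by letting the sender choose the receiver's prior from a set $B$ of beliefs that some *framing* induces. They propose language models as a way to explore that set.

Consider a retailer who chooses a slogan and a discount rule. She may only be able to blend two approved slogans, so that $B$ is a short segment. She may instead have a copywriter who can move beliefs a little in many directions, or in principle anywhere. The set $B$ is a fact about language and about her customers, and she does not control it. A hardness result for a specially constructed $B$ would therefore tell her little. The useful question is which belief spaces make her problem tractable.

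Dütting et al. prove that optimizing the framing for a fixed scheme is NP-hard. They argue that the joint problem is better behaved, on the basis of continuity and approximation results. They also solve it exactly when $B$ is the whole simplex and the sender's utility is state-independent. They close by asking for its exact complexity, and by proposing the study of framing under cheap talk and mediation. This paper takes up both questions.

### 1.1 Summary of Our Contributions

**A classification of belief spaces:** We study the problem of deciding whether an exactly obedient policy reaches a rational utility threshold. Fix any efficiently constructible family of polytopes, each containing a full-support belief. The number of actions is part of the input. Theorem 1 and Proposition 1 give the following table.

| Dimension of $B$ on $n$ states | Framing only | Framing and signaling |
|---|---|---|
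| zero | P | P |
| positive and bounded | P | **NP-complete** |
| at least $n^{\varepsilon}$ | in NP | **$\exists\mathbb R$-complete** |

The joint problem is NP-hard at every positive dimension, whatever the shape and diameter of $B$. For exact optimization it is thus the harder of the two problems. This holds in the second row unless $\mathrm P=\mathrm{NP}$, and in the third unless $\mathrm{NP}=\exists\mathbb R$.

**State-independent senders:** The lower bounds persist when the sender cares only about the action, provided $B$ is not the whole simplex. The two known easy cases, a single belief and all beliefs, are therefore isolated. Even one linear inequality that cuts through the interior of the simplex makes the problem $\exists\mathbb R$-complete.

**The structure of optimal framings:** With unconstrained framing and state-dependent utility, the set of optimal beliefs can be homeomorphic to any nonempty compact set defined by non-strict rational polynomial inequalities. A unique optimal belief can have exponential algebraic degree (Corollary 1).

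**Mediation and cheap talk:** When the polytope is part of the input, Theorem 5 gives the complexity of all three standard protocols.

| Protocol | General sender | State-independent sender |
|---|---|---|
| Commitment | $\exists\mathbb R$-complete | $\exists\mathbb R$-complete |
| Mediation | $\exists\mathbb R$-complete | P |
| Cheap talk | NP-complete (hardness from [3]) | P |

The utility gaps in our reductions are tiny. We make no claim about approximation to constant accuracy.

### 1.2 Related Work

**Framing and heterogeneous priors.** The model and the open questions are from [8]. Alonso and Câmara [2] analyze persuasion when the receiver's prior is fixed and differs from the sender's. Our rescaling of beliefs by likelihood ratios follows their idea.

**Nonconvex programming.** In suitable variables, the joint problem maximizes a sum of linear ratios, a class of problems known to be NP-hard [9, 14]. Hardness of that class does not transfer directly. Our ratios must be conditional probabilities, the obedience constraints of different actions share no variables, and the reduction may not choose $B$. Lemma 5 adapts a construction of Matsui [14], which builds on Pardalos and Vavasis [16].

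**The existential theory of the reals.** Questions about Nash equilibria exhibit both $\exists\mathbb R$-completeness [18] and universality [6]. We reduce from a problem of Abrahamsen, Adamaszek and Miltzow [1]. Shrinking variables until only the local behavior of a gadget matters is a standard device in this area [15].

**Communication without commitment.** Babichenko et al. [3] show that sender-optimal cheap talk with a fixed prior is NP-complete. Our two algorithms in Section 5 extend the characterizations of Lipnowski and Ravid [13] and of Corrao and Dai [5] to a chosen prior. Commitment is also computationally costly in the different model of persuasion with evidence [11].

## 2 Model: Exact Optimization with Framing

**Framing and signaling.** The states are $\Omega=\{0,\dots,n-1\}$, and the receiver (he) has a finite action set $\mathcal A$. An instance $\mathcal I=(\mu_0,u,v)$ lists the true prior and the utilities of the sender (she) and the receiver. All data are rational. As in [8], instances are *regular*: $\mu_0$ has full support, utilities lie in $[0,1]$, and each action is the unique best response to some belief.

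A *policy* is a belief $\mu\in B\subseteq\Delta(\Omega)$ together with a scheme $\pi:\Omega\to\Delta(\mathcal A)$. Write $y_a(\omega)=\mu(\omega)\pi(a|\omega)$. The policy is *obedient* if
$$\sum_\omega y_a(\omega)\,[v(a,\omega)-v(a',\omega)]\ge0\qquad\text{for all }a,a'. \tag{1}$$
Its utility is $U=\sum_{\omega,a}\mu_0(\omega)\pi(a|\omega)u(a,\omega)$. Let $\mathrm{OPT}(\mathcal I,B)$ be the maximum of $U$ over obedient policies. This is the program of [8, Section 4.2].

As in that program, a recommendation with $y_a=0$ is unconstrained. Our lower bounds do not depend on this convention, because our yes-instances reach the threshold at full-support beliefs.

**Belief spaces.** Polytopes are always given by rational linear inequalities. We call a polytope $B\subseteq\Delta(\Omega)$ *admissible* if it contains a full-support belief.

**Definition 1.** A *family* $\mathcal B=(B_n)$ consists of one admissible polytope for each number of states, computable in time polynomial in $n$. The problem $\mathrm{Joint}(\mathcal B)$ asks, given an $n$-state instance $\mathcal I$ and a rational $T$, whether $\mathrm{OPT}(\mathcal I,B_n)\ge T$.

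**The class $\exists\mathbb R$.** This class consists of the problems that reduce in polynomial time to the real solvability of polynomial equations and inequalities. It contains NP.

A *square system* has variables $x\in[0,1]^k$ and $m$ equations $\varphi_j(x)^2=\psi_j(x)$, where $\varphi_j$ and $\psi_j$ are rational affine functions. Solvability of square systems is $\exists\mathbb R$-complete. Indeed, by [1] it is $\exists\mathbb R$-complete to decide whether equations of the forms $x=1$, $x+y=z$ and $xy=1$ have a solution with all variables in $[1/2,2]$. Linear equations are the case $\varphi_j=0$. The equation $xy=1$ becomes $(x+y)^2=z$ and $(x-y)^2=z-4$, with a new variable $z\in[1,16]$. Finally, rescale each variable to $[0,1]$.

**Theorem 1 (Classification).** *Let $\mathcal B$ be a family and let $d_n=\dim B_n$.*

*(a) If $d_n=0$ for all $n$, then $\mathrm{Joint}(\mathcal B)$ is in P.*

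*(b) If $d_n\ge1$ for all large $n$, it is NP-hard. If in addition $d_n$ is bounded, it is NP-complete.*

*(c) If $d_n\ge n^\varepsilon$ for some $\varepsilon>0$ and all large $n$, it is $\exists\mathbb R$-complete.*

*If $B_n\ne\Delta(\Omega)$ for all large $n$, then (b) and (c) hold even for state-independent $u$.*

## 3 Upper Bounds

We begin with the framing-only problem of [8]. Here a scheme with signal set $\mathcal S$ is given, only $\mu\in B$ is chosen, and ties favor the sender. In this section $B$ is a polytope of dimension $d$ given in the input, and $L$ is the input length.

**Proposition 1.** *The framing-only threshold problem is in NP, and is solvable in time $L^{O(d+1)}$.*

*Proof.* Fix an action for each signal. This choice determines the sender's utility. The beliefs at which all the chosen actions are best responses form a polytope, cut out of $B$ by some of $|\mathcal S||\mathcal A|^2$ fixed halfspaces. So the optimum is attained at a vertex of such a polytope. Each such vertex is a rational point of polynomial size, determined by $d$ of the hyperplanes that define these halfspaces and $B$. We can guess it or enumerate all candidates. ∎

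**Proposition 2.** *Deciding whether $\mathrm{OPT}(\mathcal I,B)\ge T$ is in $\exists\mathbb R$, and is solvable in nondeterministic time $L^{O(d+1)}$. It is in NP if $|\mathcal A|$ is bounded, and in P if both $|\mathcal A|$ and $d$ are bounded.*

The proof is in Appendix A. The last two claims explain why the reductions below use a growing number of actions.

## 4 Hardness of Joint Optimization

### 4.1 Prescribing the Receiver's Behavior

We treat beliefs as nonnegative vectors up to scale. Let $\nu$ have full support. Dividing beliefs coordinatewise by $\nu$, and multiplying $v(a,\omega)$ by $\nu(\omega)$, preserves both (1) and $U$. Given an admissible polytope $F$, we compute a rational $\nu$ in its relative interior and work in the resulting coordinates, which we call *centered at $F$*. The all-ones vector $\mathbf 1$ then lies in the relative interior of $\operatorname{cone}(F)$.

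**Lemma 1 (Local coordinates).** *Center coordinates at an admissible $F$ with $\dim F\ge N\ge1$, and name any state $0$. In polynomial time one can name further states $1,\dots,N$, and find a linear map $E:\mathbb R^N\to\mathbb R^\Omega$ and a rational $\rho\in(0,1/8]$, such that:*

- *$(Ez)(0)=0$, and $(Ez)(i)=z_i$ for $1\le i\le N$;*
- *if $\|z\|_\infty\le\rho$, then $\mathbf 1+Ez\in\operatorname{cone}(F)$ and $\|Ez\|_\infty\le1/8$.*

*Moreover, every nonzero linear form that vanishes on $F$ has a nonzero coefficient outside $\{0,\dots,N\}$.*

*Proof.* The space $\{y\in\operatorname{span}F:y(0)=0\}$ has dimension $\dim F$, so it projects onto some $N$ coordinates. Let $E$ be a right inverse of this projection. A suitable $\rho$ is computed from $E$ and the slacks of the inequalities of $\operatorname{cone}(F)$ at $\mathbf 1$. The last claim holds because $\operatorname{span}F$ projects onto the coordinates $0,\dots,N$. ∎

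Since we cannot choose $B$, we encode everything in the receiver's best-response regions.

**Definition 2 (Blueprint).** A *blueprint* consists of a full-support prior $\mu_0$ and two or three *target* actions. Target $i$ has a weight vector $w_i\in[-1,1]^\Omega$ and a polytope $P_i\subset\mathbb R^\Omega_{>0}$ whose cone is full-dimensional. The blueprint also includes a linear form $h$ such that the ranges of $h(p)/p(0)$ on the $P_i$ are pairwise disjoint.

A *split* consists of points $p_i\in P_i$ and a probability vector $\lambda$ on the targets. Its *total* and its *score* are
$$Y=\sum_i\lambda_ip_i,\qquad S=\sum_\omega\mu_0(\omega)\sum_i w_i(\omega)\frac{\lambda_ip_i(\omega)}{Y(\omega)}.$$
The policy of the split has $\mu\propto Y$ and $\pi(i|\omega)=\lambda_ip_i(\omega)/Y(\omega)$.

**Lemma 2 (Realization).** *Given a blueprint, a linear form $g$ and a rational $C\ge0$, one can compute in polynomial time a rational $\kappa>0$ and a regular instance with prior $\mu_0$. In this instance $u(i,\omega)=(1+\kappa w_i(\omega))/2$ for targets, $u=0$ for all other actions, and the following hold.*

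*(i) The policy of any split is obedient and has utility $(1+\kappa S)/2$.*

*(ii) Suppose that $\theta\ge0$ and that every split satisfies*
$$S\le\theta+C\max\{0,-g(Y)\}. \tag{2}$$
*Then every obedient policy with $g(\mu)\ge0$ has utility at most $(1+\kappa\theta)/2$. Equality holds only for the policy of a split with score $\theta$.*

*Proof Sketch.* For each inequality of $\operatorname{cone}(P_i)$, we add an action that beats $i$ exactly when that inequality fails. Recommending an added action can relax the constraint $g(Y)\ge0$, but for small $\kappa$ it costs the sender more than she gains. The full proof is in Appendix B.1. ∎

### 4.2 Belief Spaces of High Dimension

Suppose one target has posterior $\mathbf 1$ and the other has a posterior that varies affinely with $x$. The score is then a signed sum of reciprocals of affine functions of $x$. The next identity lets such a sum test a quadratic equation.

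**Lemma 3.** *Let*
$$f(X,Z)=\frac{16}{1-Z}+\frac{64}{4-Z}+\sum_{\pm}\left[\frac6{1\pm X}-\frac3{2\pm X}-\frac{1/2}{2+Z\pm3X}-\frac{81/2}{2-Z\pm X}\right].$$
*If $|X|,|Z|\le1/100$, then $f(X,Z)\ge0$, with equality if and only if $Z=X^2$.*

*Proof.* Put $e=Z-X^2$ and $D=(1-Z)(4-Z)$. Combining the paired terms gives
$$f=\frac{16}{1-Z}+\frac{64}{4-Z}+\frac{12}{1-Z+e}-\frac{12}{4-Z+e}-\frac{2+Z}{D+9e}-\frac{81(2-Z)}{D+e}.$$
Apply $\frac1{p+t}=\frac1p-\frac t{p^2}+\frac{t^2}{p^2(p+t)}$ to the last four terms, with $t=e$ or $t=9e$. The terms of order zero and one in $e$ are
$$\frac{28(4-Z)+52(1-Z)-(2+Z)-81(2-Z)}{D}=0,$$
$$-e\,\frac{12(4-Z)^2-12(1-Z)^2-9(2+Z)-81(2-Z)}{D^2}=0.$$
Hence
$$f=e^2\left[\frac{12}{(1-Z)^2(1-X^2)}-\frac{12}{(4-Z)^2(4-X^2)}-\frac{81(2+Z)}{D^2(D+9e)}-\frac{81(2-Z)}{D^2(D+e)}\right].$$
In the stated range, $D\ge3.95$ and $|e|\le0.0101$. The first fraction exceeds $11$, and the other three are below $1$, $3$ and $3$. So the bracket is positive. ∎

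**Lemma 4 (Encoding).** *Given a square system and a rational $\rho\in(0,1/8]$, let $N=2k+10m+1$. One can compute in polynomial time rationals $\delta\in(0,\rho]$ and $\Psi^*\ge0$, nonzero rationals $c_0,\dots,c_N$ with $c_0>0>c_1$, and affine functions $\ell_0,\dots,\ell_N$, such that:*

- *$\ell_0=0$, $\ell_1=\delta$, and $\ell_{1+j}=\delta x_j$ for $1\le j\le k$;*
- *$|\ell_i|\le\rho$ on $[0,1]^k$;*
- *for all $s\in[0,1]$ and $x\in[0,1]^k$,*
$$\Psi(s,x):=\sum_{i=0}^N\frac{c_i\,s}{1+(1-s)\ell_i(x)}\le\Psi^*,$$
*with equality if and only if $s=1/2$ and $x$ solves the system.*

*Proof.* Let $\Lambda\ge1$ bound all $|\varphi_j|$ and $|\psi_j|$ on the cube, and put $\delta=\rho/(200\Lambda)$.

The function $q(s)=s/(1+(1-s)\delta)$ is increasing and strictly convex. Take $c_0=q'(1/2)$ and $c_1=-1$. The first two terms of $\Psi$ sum to $c_0s-q(s)$, which is maximized only at $s=1/2$. Let $\Psi^*$ be this maximum. It is nonnegative, as $s=0$ shows.

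For each variable $x_j$, use two terms with $\ell_i=\delta x_j$ and coefficients $1$ and $-1$. They cancel in $\Psi$.

Write $f=\sum_{r=1}^{10}\gamma_r/(1+L_r)$, where each $\gamma_r$ is nonzero and each $L_r$ is a linear form with $|L_r|\le2\max\{|X|,|Z|\}$. For equation $j$, put $X_j=2\delta\varphi_j$ and $Z_j=2\delta^2\psi_j$. Both are at most $\rho/100$ in absolute value. Use ten terms with coefficients $-\gamma_r$ and functions $L_r(X_j,Z_j)$. They contribute
$$-s\,f\big((1-s)X_j,(1-s)Z_j\big)\le0.$$
At $s=1/2$ this equals $-\frac12f(\delta\varphi_j,\delta^2\psi_j)$, which vanishes exactly when $\varphi_j^2=\psi_j$. ∎

Below, $\ell(x)$ denotes the vector $(\ell_1(x),\dots,\ell_N(x))$.

**Theorem 2 ($\exists\mathbb R$-hardness).** *Given a square system, an admissible $F$ with $\dim F\ge N=2k+10m+1$, and any full-support $\mu_0$, one can compute in polynomial time a regular instance $\mathcal I$ with prior $\mu_0$ and a threshold $T$ with the following property. For every compact $B$ with $F\subseteq B\subseteq\Delta(\Omega)$, we have $\mathrm{OPT}(\mathcal I,B)\ge T$ if and only if the system is solvable.*

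*Proof.* Apply Lemmas 1 and 4. There are two targets, $a$ and $b$. Both of their polytopes require $p(0)=1$, and $p(\omega)\in[1/2,2]$ for $\omega>N$. The remaining constraints are as follows.

- $P_a$ requires $x_j:=(p(1+j)-1)/\delta\in[0,1]$ for $1\le j\le k$. For every other $i\in\{1,\dots,N\}$, it requires $0\le\operatorname{sgn}(c_i)\,(p(i)-1-\ell_i(x))\le\delta/4$.
- $P_b$ requires $0\le\operatorname{sgn}(c_i)\,(1-p(i))\le\delta/4$ for $1\le i\le N$.

Both cones are full-dimensional. The form $h(p)=p(1)$ is at least $1+3\delta/4$ on $P_a$ and at most $1+\delta/4$ on $P_b$. Put $w_a=0$. Put $w_b(i)=\eta c_i/\mu_0(i)$ for $i\le N$, and $w_b=0$ elsewhere. Here $\eta>0$ is small enough that $|w_b|\le1$.

Consider a split with $\lambda_b=s$, and read $x$ from $p_a$. Any slack in the constraints above moves each ratio against the sign of $c_i$. Therefore
$$S=\eta\sum_{i=0}^Nc_i\frac{s\,p_b(i)}{s\,p_b(i)+(1-s)p_a(i)}\le\eta\Psi(s,x)\le\eta\Psi^*. \tag{3}$$
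Equality throughout holds exactly when $s=1/2$, the vector $x$ solves the system, and $p_a(i)=1+\ell_i(x)$ and $p_b(i)=1$ for all $i\le N$.

Apply Lemma 2 with $g=0$ and $C=0$, and put $T=(1+\kappa\eta\Psi^*)/2$. If an obedient policy reaches $T$, with any $\mu\in\Delta(\Omega)$, then part (ii) and (3) give a solution.

Conversely, let $x$ be a solution. Take $s=1/2$, $p_a=\mathbf 1+E\ell(x)$ and $p_b=\mathbf 1$. The total $\mathbf 1+E\ell(x)/2$ lies in $\operatorname{cone}(F)$, and the policy reaches $T$ by part (i). ∎

The set $B$ in Theorem 2 need not be a polytope, or even convex. The equality case of (3) also identifies all optimal beliefs.

**Corollary 1 (Universality).** *Let $V$ be a nonempty compact set defined by finitely many non-strict polynomial inequalities over $\mathbb Q$. Some regular instance with uniform prior and $B=\Delta(\Omega)$ has a set of optimal beliefs homeomorphic to $V$. Also, for each $k$ there is a regular instance with uniform prior, $B=\Delta(\Omega)$ and $12k+2$ states whose optimal belief is unique and has a ratio of entries of algebraic degree $2^k$.*

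*Proof.* Apply Theorem 2 to a solvable system, with $n=N+1$, $F=\Delta(\Omega)$ and uniform $\nu$. The optimal beliefs are exactly those with $\mu(i)\propto1+\ell_i(x)/2$ for a solution $x$. The inverse map is $x_j=2(\mu(1+j)/\mu(0)-1)/\delta$.

To encode $V$, add a variable for each sum and product in its defining polynomials. Express $z=xy$ by $(x+y)^2=z'$ and $(x-y)^2=z'-4z$. Give each variable a bounded range containing its values on $V$, and enforce the inequalities through the endpoints of these ranges. After rescaling, the solution set is the graph of a polynomial map on $V$.

For the last claim, use $x_1^2=1/2$ and $x_{j+1}^2=x_j$ for $j<k$. ∎

### 4.3 State-Independent Senders

The sender in Theorem 2 likes $b$ in some states and dislikes it in others. A single constraint on beliefs lets us simulate such preferences.

**Theorem 3 (State-independent hardness).** *Given a square system and an admissible $B\ne\Delta(\Omega)$ with $\dim B\ge 2k+10m+2$, one can compute in polynomial time a regular instance $\mathcal I$ with state-independent $u$, and a threshold $T$, such that $\mathrm{OPT}(\mathcal I,B)\ge T$ if and only if the system is solvable.*

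*Proof Sketch.* Replace $b$ by two targets, one that the sender always prefers to $a$ and one that she always likes less. An inequality valid on $B$ forces her to give the worse target at least as much weight as the better one. Used with equal weights, the two act as a single action whose value varies with the state. The full proof is in Appendix B.2. ∎

### 4.4 One Direction of Framing Is Enough

**Theorem 4 (NP-hardness).** *Given a 3-CNF formula on $k$ variables and an admissible $B$ with $n\ge k^2+3$ and $1\le\dim B\le n-2$, one can compute in polynomial time a regular instance $\mathcal I$ with state-independent $u$, and a threshold $T$, such that $\mathrm{OPT}(\mathcal I,B)\ge T$ if and only if the formula is satisfiable.*

*Proof Sketch.* Even if the prior moves in only one direction, a posterior can move in many. We store a fractional assignment in the posterior of $a$, and let the posterior of $b$ absorb the difference. Two affine functions $r$ and $t$ of the assignment satisfy $t\ge r^2$, and equality is possible only for a satisfiable formula.

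A linear equation valid on $B$ bounds the weight of $b$ by $r/(1+r)$. The probabilities of $b$ in two designated states then sum to at most $r/(1+r)+r/(r+t)$. This reaches $1$ exactly when $t=r^2$. The full proof is in Appendix B.3. ∎

*Proof of Theorem 1.* Part (a) is a linear program, and Proposition 2 gives the other upper bounds.

For (c), choose a polynomially large $n$ with $d_n\ge2k+10m+2$, and apply Theorem 2 or 3 to $B_n$.

For (b), take a 3-CNF formula and an equivalent square system, and choose $n$ polynomially large in the sizes of both. If $d_n\le n-2$, apply Theorem 4. If $d_n=n-1$, apply Theorem 3 when $B_n\ne\Delta(\Omega)$, and Theorem 2 otherwise. ∎

## 5 Framing with Mediation and Cheap Talk

The sender still chooses $\mu\in B$ before seeing the state, and evaluates outcomes under $\mu_0$.

Under *mediation*, the scheme is applied to her report of the state. An obedient policy must then also be *honest*:
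$$\sum_a[\pi(a|\omega)-\pi(a|\omega')]\,u(a,\omega)\ge0\qquad\text{for all }\omega,\omega'.$$

Under *cheap talk*, she sends message $j$ with probability $\pi(j|\omega)$, and the receiver replies with a mixed action $\alpha_j$. In each state she sends only messages that maximize her payoff. Each $\alpha_j$ is supported on best responses to the vector $y_j(\omega)=\mu(\omega)\pi(j|\omega)$.

**Theorem 5 (Protocols without commitment).** *Let the polytope $B$ be part of the input, and consider deciding whether the sender can reach utility $T$.*

*(a) For state-independent $u$, this is in P under both mediation and cheap talk.*

*(b) For general $u$, it is $\exists\mathbb R$-complete under mediation.*

*(c) For general $u$, it is NP-complete under cheap talk. In this part, as in [3], actions need not be unique best responses to some belief.*

*Proof of (a).* By linear programming, compute the largest $u(a)$ among actions that are best responses to some $\mu\in B$. If this is at least $T$, uninformative communication suffices. Assume it is less than $T$.

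Under mediation, honesty says that all states give the sender the same payoff. Suppose this payoff is at least $T$. Mixing with an uninformative obedient scheme at the same $\mu$ lowers it to exactly $T$. So a yes-instance has vectors $y_a\ge0$ that satisfy (1), together with
$$\sum_ay_a\in B,\qquad\sum_ay_a(\omega)\,(u(a)-T)=0\quad\text{for all }\omega.$$
Conversely, such vectors define an honest obedient policy of utility $T$, in which states with $\mu(\omega)=0$ copy the scheme of a state in the support. All these conditions are linear.

Under cheap talk, we claim the answer is yes exactly when there are vectors $y_a\ge0$ that satisfy (1), sum to a point $\mu\in B$, and vanish whenever $u(a)<T$. These conditions are again linear.

In an equilibrium of value at least $T$, every message that is sent has a best response worth at least $T$. Grouping messages by that response gives the vectors.

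For the converse we use the argument of [13]. For $y_a\ne0$, let $p_a=y_a/\|y_a\|_1$. Let $t_a$ be the least $t\in[0,1]$ such that $\mu+t(p_a-\mu)$ has a best response worth at least $T$. By our assumption, $t_a>0$. Since best-response regions are closed, that belief also has a best response worth less than $T$. Some mixture of the two is worth exactly $T$. These beliefs average to $\mu$ under weights proportional to $\|y_a\|_1/t_a$, so they define an equilibrium of value $T$. States outside the support of $\mu$ send any of its messages. ∎

Parts (b) and (c) are proved in Appendix C.

## 6 Discussion

For a fixed prior, commitment gives a linear program. Once the sender also chooses the prior from an admissible polytope, exact optimization is hard even when her influence is very small. The reason is that the receiver's constraints are linear in the perceived probabilities $y_a(\omega)$, while the sender's payoff in each state is a ratio of them. For a state-independent sender without commitment, incentives force all these ratios to be equal, and the threshold problem becomes linear again.

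Several questions remain. For unbounded dimension $n^{o(1)}$, we prove NP-hardness and a nondeterministic subexponential upper bound, but no completeness result. Our hardness result for mediation uses particular polytopes, so a classification of all families is open for that protocol. Finally, our reductions use receivers with finely tuned payoffs. Economic restrictions on the receiver may restore exact tractability where restrictions on the polytope do not.

## A Omitted Proofs in Section 3

We use three published results, all in the bit model.

- **(R1)** An existential sentence with $d\ge1$ real variables and $s$ polynomials of degree at most $D\ge2$ can be decided in time $(sD)^{O(d)}$ times a polynomial in the input length [17].
- **(R2)** For a fixed number of variables and fixed degree, one can decide first-order sentences, and list the realizable sign patterns of a set of polynomials, in polynomial time [4, 17].
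- **(R3)** For a fixed number of quadratic equations in any number of variables, one can compute in polynomial time real univariate representations of points meeting every connected component of the real solution set [10, Theorem 1.2]. Signs of quadratic polynomials at these points are computable in polynomial time [4].

**Proof of Proposition 2.** Membership in $\exists\mathbb R$ is immediate from (1).

*Dimension $d$.* Let $\mu^*$ be an optimal belief, with support $J$. Outside $J$, the sender recommends her favorite action. On $J$, her utility is linear in $y$ over the polytope defined by $y\ge0$, (1) and $\sum_ay_a=\mu^*$.

Take an optimal vertex. The constraint matrix does not depend on $\mu^*$. Hence a basis of tight constraints expresses this vertex as $y=M\mu^*$, for a rational matrix $M$ of polynomial size.

Guess $J$ and the basis. Test whether some $\mu\in B$ with support $J$ makes $y=M\mu$ feasible for $\mu$ and satisfies
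$$\sum_{\omega\in J}\mu_0(\omega)\frac{\sum_ay_a(\omega)u(a,\omega)}{\mu(\omega)}+\sum_{\omega\notin J}\mu_0(\omega)\max_au(a,\omega)\ge T.$$
Parametrize the affine hull of $B$ and clear the positive denominators. The test becomes an existential sentence in $d$ variables of degree at most $n$, and (R1) applies.

*Bounded $|\mathcal A|$.* In the variables $(\mu,\pi)$, the system with $U\ge T$ has at most $|\mathcal A|^2$ quadratic constraints. All other constraints are linear. Choose a solution whose set of tight constraints is maximal under inclusion. Turn these constraints into equations, and let $W$ be the connected component of their solution set that contains the chosen point.

The feasible part of $W$ is closed. By maximality, all other constraints are strict on it, so it is also open in $W$. Hence all of $W$ is feasible. We guess the tight set, eliminate its linear equations, and check the points supplied by (R3).

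*Both bounded.* For multipliers $z\ge0$, put
$$H_{a,\omega}(\mu,z)=\mu_0(\omega)u(a,\omega)+\mu(\omega)\sum_{a'}z_{aa'}[v(a,\omega)-v(a',\omega)].$$
By linear programming duality, the answer is yes exactly when
$$\exists\mu\in B\ \ \forall z\ge0:\quad\sum_\omega\max_aH_{a,\omega}(\mu,z)\ge T.$$
There are at most $d+|\mathcal A|^2$ variables. List the realizable sign patterns of the differences $H_{a,\omega}-H_{a',\omega}$. Each pattern determines a maximizer in every state. The inequality thus becomes a quantifier-free formula of polynomial size, and (R2) decides the sentence. ∎

## B Omitted Proofs in Section 4

### B.1 Proof of Lemma 2

**The receiver.** We describe each action by its payoff, a linear form in the belief vector. Let $K_i=\operatorname{cone}(P_i)$. Eliminating the single scale variable gives polynomially many nonzero forms $e$ whose inequalities $e\ge0$ define $K_i$.

Order the targets by their ranges of $h(p)/p(0)$. Choose a rational $t_j$ strictly between the $j$th range and the next. Give target $i$ the payoff
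$$v_i(y)=\sum_{j<i}\big(h(y)-t_j\,y(0)\big).$$
On $P_i$, this strictly exceeds the payoff of every other target. Linear programming gives a common lower bound $\gamma>0$ on these differences.

For each form $e$ of $K_i$, add an *auxiliary* action with payoff $v_i-\epsilon e$. Choose $\epsilon>0$ so that $\epsilon|e|<\gamma$ on all the polytopes, for every form $e$. Outside $K_i$, some auxiliary action beats $i$. On $K_i$, action $i$ is a best response, and in the interior it is the only one.

Now delete, one at a time, any auxiliary action that is never a unique best response. Each test is a linear program. No deletion changes the receiver's maximum payoff at any belief, so the best-response region of $i$ remains $K_i$. Finally, after undoing any change of coordinates, rescale all payoffs to $[0,1]$ by one increasing affine map.

**The sender.** Let $M$ bound all coordinates on the polytopes. Put
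$$p_{\min}=\min_\omega\mu_0(\omega),\qquad C'=\max\{2,\,2CM\|g\|_1\},\qquad\kappa=\frac{p_{\min}}{4C'}.$$
Part (i) is immediate.

For (ii), take an obedient policy with $g(\mu)\ge0$. Then $y_i\in K_i$ for each target. If all these vectors vanish, some state in the support of $\mu$ receives only auxiliary actions. In that case $2U\le(1-p_{\min})(1+\kappa)<1$, which is strictly below the bound.

Otherwise, rescale $\mu$ so that $y_i=\lambda_ip_i$ for a split. Then $\mu\ge Y>0$. The probability of an auxiliary action in state $\omega$ is $\beta_\omega=1-Y(\omega)/\mu(\omega)$. Let $\beta=\max_\omega\beta_\omega$, and let $S_\omega\in[-1,1]$ be the inner sum in the definition of the score. Then
$$2U=\sum_\omega\mu_0(\omega)(1-\beta_\omega)(1+\kappa S_\omega)\le1+\kappa S-p_{\min}\beta/2.$$

We claim that $S-\theta\le C'\beta$. If $\beta>1/2$, this follows from $S-\theta\le1$. If $\beta\le1/2$, then $\mu\le2M$ coordinatewise. Hence $-g(Y)\le g(\mu-Y)\le2M\|g\|_1\beta$, and (2) gives the claim.

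It follows that $2U\le1+\kappa\theta-p_{\min}\beta/4$. Utility $(1+\kappa\theta)/2$ therefore requires $\beta=0$ and $S=\theta$. ∎

### B.2 Proof of Theorem 3

**A constraint of $B$.** We first find an admissible $F\subseteq B$ with $\dim F\ge\dim B-1$, and a nonzero linear form $g$ that is nonnegative on $B$ and zero on $F$. If $\dim B\le n-2$, take $F=B$ and any nonzero form vanishing on $B$. Otherwise, since $B\ne\Delta(\Omega)$, some facet of $B$ lies in no coordinate hyperplane. Take that facet and its homogenized inequality.

Center coordinates at $F$. Since $g(\mathbf 1)=0$, the form $g$ has coefficients of both signs. Choose state $0$ so that its coefficient $g_0$ is negative. Apply Lemmas 1 and 4, and let $P_a$ be as in Theorem 2.

**The blueprint.** Let $\zeta=|g_0|/(4\|g\|_1)$. Define $\sigma\in\mathbb R^\Omega$ by
$$\sigma(0)=\tfrac12,\qquad\sigma(i)=\zeta\operatorname{sgn}(c_i)\quad(1\le i\le N),\qquad\sigma(\omega)=0\quad(\omega>N).$$
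Then $G:=-g(\sigma)/2$ is positive. Put $b^\pm=(\mathbf 1\pm\sigma)/2$, so that $g(b^\pm)=\mp G$.

Set $\mu_0(i)=\eta c_i/\sigma(i)>0$ for $i\le N$, and $\mu_0(\omega)=\eta$ otherwise, where $\eta$ normalizes the sum. The targets are $+$, $a$ and $-$, with constant weights $1$, $0$ and $-1$. Their polytopes are
$$P_+=\{\tfrac89b^+\le p\le b^+,\ g(p)\le-G\},\qquad P_a'=P_a\cap\{g\le0\},\qquad P_-=\{b^-\le p\le\tfrac98b^-,\ g(p)\le G\}.$$

The polytopes $P_\pm$ are full-dimensional because $g$ has coefficients of both signs. For $P_a'$, note that $g$ vanishes at $\mathbf 1+E\ell(x)\in P_a$. By Lemma 1, $g$ has a nonzero coefficient at some state $\omega>N$, and that coordinate can move in either direction within $P_a$. So $P_a$ has a point with $g<0$, and the cone of $P_a'$ is full-dimensional.

The ratio $p(1)/p(0)$ is at most $3/4$ on $P_+$, lies in $[1,9/8]$ on $P_a'$, and is at least $16/9$ on $P_-$. Thus we have a blueprint.

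**The upper bound.** Fix a split, and read $x$ from $p_a$. Define
$$H(r,t)=\sum_\omega\mu_0(\omega)\frac{r\,b^+(\omega)-t\,b^-(\omega)}{\lambda_ap_a(\omega)+r\,b^+(\omega)+t\,b^-(\omega)}.$$
For nonnegative $A,P,Q$, the fraction $(P-Q)/(A+P+Q)$ is nondecreasing in $P$ and nonincreasing in $Q$. Hence $S\le H(\lambda_+,\lambda_-)$.

For $r\ge\lambda_+$ and $t\ge\lambda_-$, all denominators in $H$ are at least $1/4$, so $|\partial H/\partial t|\le8$. With $\bar\lambda=\max\{\lambda_+,\lambda_-\}$, we obtain
$$S\le H(\bar\lambda,\bar\lambda)+8\max\{0,\lambda_+-\lambda_-\}.$$
Put $s=\bar\lambda/(\lambda_a+\bar\lambda)$. As in (3),
$$H(\bar\lambda,\bar\lambda)=\eta\sum_{i=0}^N\frac{c_i\,s}{s+(1-s)p_a(i)}\le\eta\Psi(s,x).$$
Also $g(Y)\le G(\lambda_--\lambda_+)$. Therefore
$$S\le\eta\Psi(s,x)+\frac8G\max\{0,-g(Y)\}. \tag{4}$$

**The reduction.** Apply Lemma 2 with $C=8/G$, and put $T=(1+\kappa\eta\Psi^*)/2$. The weights are constant, so $u$ is state-independent.

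A policy with $\mu\in B$ that reaches $T$ comes from a split with $g(Y)\ge0$ and score $\eta\Psi^*$. By (4) and Lemma 4, its vector $x$ is a solution.

Conversely, let $x$ be a solution. Take $p_a=\mathbf 1+E\ell(x)$, $p_\pm=b^\pm$, and all $\lambda_i=1/3$. The total is proportional to $\mathbf 1+E\ell(x)/2\in\operatorname{cone}(F)$, and the score is $\eta\Psi(1/2,x)=\eta\Psi^*$. ∎

### B.3 Proof of Theorem 4

**Lemma 5 (after [14, 16]).** *From a 3-CNF formula on $k$ variables, one can compute in polynomial time a full-dimensional polytope $Q\subseteq[0,1]^D$ with $D\le k^2$, and linear functions $\xi,\chi:Q\to[0,1]$, with the following property. If the formula is satisfiable, then $\chi=\xi^2$ somewhere on $Q$. Otherwise $\chi-\xi^2\ge6^{-2k}/30$ throughout $Q$.*

*Proof.* Use variables $x_i$, and $x_{ij}$ for $i<j$, all in $[0,1]$. Require $x_{ij}\ge x_i+x_j-1$. Require the three literal values of each clause to sum to at least $1$. The point with all coordinates $1/2$ is interior. Put
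$$\xi=\sum_i6^{-i}x_i,\qquad\chi=\sum_i6^{-2i}x_i+2\sum_{i<j}6^{-i-j}x_{ij}.$$
A satisfying assignment, with $x_{ij}=x_ix_j$, gives $\chi=\xi^2$.

In general, let $e_i=\min\{x_i,1-x_i\}$. Then $x_i(1-x_i)\ge e_i/2$, and
$$x_ix_j-x_{ij}\le\min\{x_ix_j,(1-x_i)(1-x_j)\}\le e_i.$$
Since $\sum_{j>i}6^{-j}\le6^{-i}/5$, we get $\chi-\xi^2\ge\sum_i6^{-2i}e_i/10$.

If the formula is unsatisfiable, rounding $x$ to a nearest Boolean vector falsifies some clause. The literal values of that clause are three numbers $e_i$ that sum to at least $1$. So some $e_i\ge1/3$. ∎

**The blueprint.** Center coordinates at $B$, and apply Lemma 1 with $N=1$. Let $g$ be a nonzero form vanishing on $B$. It has a nonzero coefficient outside $\{0,1\}$. Name that state $2$, and scale $g$ so that $g_2=1$.

Put $\tau=\min\{\rho/2,\,1/(24\|g\|_1)\}$. For $z\in Q$, define
$$r=1+\tau\xi(z),\qquad t=1+2\tau\xi(z)+\tau^2\chi(z).$$
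Then $r,t\in[1,1+3\tau]$ and $t-r^2=\tau^2(\chi-\xi^2)$.

The targets are $a$ and $b$, with constant weights $0$ and $1$. Both polytopes require $p(0)=1$ and $p\in[1/8,4]^\Omega$. In addition:

- $P_a$ requires $z:=\big((p(2+j)-1)/\tau\big)_{j=1}^D\in Q$, together with $p(1)\ge t$ and $0\le g(p)\le r/4$.
- $P_b$ requires $p(1)\le1$ and $g(p)\le-1/4$.

We take $h=g$. Both polytopes have interior points in the hyperplane $p(0)=1$. For $P_a$, take $z$ interior to $Q$, take $p(1)$ slightly above $t$, and choose $p(2)$ so that $g(p)=r/8$. For $P_b$, take $p(1)$ slightly below $1$ and $p(2)=1/2$. In both cases, set the unspecified coordinates to $1$.

Let $\Gamma=\tau^26^{-2k}/360$ and $\epsilon=\Gamma/4$. Give states $0$ and $1$ prior probability $(1-\epsilon)/2$ each, and spread the rest evenly. Apply Lemma 2 with $C=3$, and put
$$T=\tfrac12\big(1+\kappa(1-\epsilon)/2\big).$$
For any split, let $R=\pi(b|0)+\pi(b|1)$. Then
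$$(1-\epsilon)R/2\le S\le(1-\epsilon)R/2+\epsilon. \tag{5}$$

**Unsatisfiable formulas.** Take a split with $\lambda_b=s$. Read $r$ and $t$ from $p_a$, and put $s^*=r/(1+r)$. We have
$$g(Y)\le\frac{(1-s)r-s}4=\frac{(1+r)(s^*-s)}4,$$
so $s\le s^*+2\max\{0,-g(Y)\}$. Moreover,
$$R\le s+\frac s{s+(1-s)t}.$$
The right side increases in $s$ with slope at most $3$. At $s=s^*$, it equals
$$\frac r{1+r}+\frac r{r+t}=1-\frac{t-r^2}{(1+r)(r+t)}. \tag{6}$$
The last denominator is at most $12$, so by Lemma 5 this is at most $1-\Gamma$.

By (5), condition (2) now holds with $C=3$ and $\theta=(1-\epsilon)(1-\Gamma)/2+\epsilon$. Since $\theta<(1-\epsilon)/2$, Lemma 2 gives $\mathrm{OPT}<T$.

**Satisfiable formulas.** Choose $z\in Q$ with $t=r^2$, and let $s=r/(1+r)\ge1/2$. Set $p_a(1)=t$ and $p_a(2+j)=1+\tau z_j$. Set all other coordinates except $p_a(2)$ to $1$. Choose $p_a(2)$ so that $g(p_a)=r/4$. Because $g(\mathbf 1)=0$ and $3\tau\|g\|_1\le1/8$, all coordinates of $p_a$ lie in $[1,3/2]$. Thus $p_a\in P_a$.

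Since $(1-s)(t-1)\le\rho$, we may define
$$Y=\mathbf 1+E\big((1-s)(t-1)\big)\in\operatorname{cone}(B),\qquad p_b=\frac{Y-(1-s)p_a}s.$$
Then $p_b(0)=p_b(1)=1$ and $g(p_b)=-1/4$. The coordinates of $Y$ lie in $[7/8,9/8]$, so those of $p_b$ lie in $[1/8,4]$. Thus $p_b\in P_b$.

By (6), this split has $R=1$. By (5) and Lemma 2(i), its policy reaches $T$. ∎

## C Omitted Proofs in Section 5

### C.1 Proof of Theorem 5(b)

Membership in $\exists\mathbb R$ is immediate. For hardness, we reduce from the commitment problem on $B=\{\mu:\mu(\omega)\ge1/(2n)\text{ for all }\omega\}$, which is $\exists\mathbb R$-hard by Theorem 1.

**The instance.** Replace each state $\omega$ by two states $(\omega,1)$ and $(\omega,2)$, each with prior probability $\mu_0(\omega)/2$. Let $B'=\{(\mu/3,\,2\mu/3):\mu\in B\}$. At a belief vector $(y^1,y^2)$, the receiver has the following actions and payoffs:

- each original action $a$ pays $\langle v(a,\cdot),y^1\rangle$;
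- each pair $(a,\omega)$ pays $\langle v(a,\cdot),y^1\rangle+y^1(\omega)-y^2(\omega)$;
- each new action $r_\omega$ pays $y^2(\omega)-2\sum_{\omega'}y^1(\omega')$.

If $a$ is a best response, then it is a best response to $y^1$ in the original instance, and $y^2\ge y^1$. Conversely, an original best response to $y^1$ is a best response to $(y^1,y^1)$.

A unique original best response to $y^1$ remains unique at $(y^1,y^1+\epsilon\mathbf 1)$ for small $\epsilon>0$. The action $r_\omega$ is the unique best response to certainty of $(\omega,2)$. Deleting pairs and rescaling as in Appendix B.1 therefore makes the instance regular.

In state $(\omega,1)$, the sender gets $1$ from every original action. In state $(\omega,2)$, she gets $1$ from $r_\omega$ and $u(a,\omega)/2$ from an original action $a$. All her other payoffs are zero. We show that the mediation value is $3/4+\mathrm{OPT}(\mathcal I,B)/8$.

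**Lower bound.** Take an obedient original policy $(\mu,\pi)$ of utility $U$. In state $(\omega,1)$, use $\pi(\cdot|\omega)$. In state $(\omega,2)$, use $\pi(\cdot|\omega)$ or $r_\omega$ with equal probability. This policy is obedient and has utility $3/4+U/8$.

It is also honest. In state $(\omega,1)$, the sender gets her maximum payoff. In state $(\omega,2)$, she gets at least $1/2$ from the truth and at most $1/2$ from any other report.

**Upper bound.** Let $\pi'$ be obedient at a point of $B'$. Since $\mu$ has full support, $y^2\ge y^1$ gives $\pi'(a|\omega,2)\ge\pi'(a|\omega,1)/2$ for every original $a$. Put $q=\sum_{a\in\mathcal A}\pi'(a|\omega,1)\le1$. The sender's payoffs in the two copies of $\omega$ sum to at most
$$q+1-\sum_{a\in\mathcal A}\pi'(a|\omega,2)\Big(1-\frac{u(a,\omega)}2\Big)\le\frac32+\frac14\sum_{a\in\mathcal A}\pi'(a|\omega,1)\,u(a,\omega).$$

Restrict $\pi'(\cdot|\omega,1)$ to $\mathcal A$, and give the missing probability to a receiver-optimal action in state $\omega$. The result is an obedient original policy. So the $\mu_0$-average of the last sum is at most $\mathrm{OPT}(\mathcal I,B)$, which proves the upper bound. ∎

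### C.2 Proof of Theorem 5(c)

With $B=\{\mu_0\}$, this is the problem of deciding whether some cheap-talk equilibrium reaches a given sender utility. That problem is NP-hard [3, Section 3].

For membership we follow [3, Proposition 2.4]. Take an equilibrium. By Carathéodory's theorem, $\mu$ is a nonnegative combination of at most $|\operatorname{supp}\mu|$ of the vectors $y_j$. Reweight the messages accordingly. Let each state outside the support keep one of its old messages. This gives an equilibrium with the same payoffs and at most $n$ messages.

Guess a nonempty message set $M(\omega)$ for each state and an action set $A(j)$ for each message. Impose the following conditions on vectors $y_j\ge0$, mixed actions $\alpha_j$ and payoffs $W(\omega)$:

- $\sum_jy_j\in B$, and $y_j(\omega)=0$ unless $j\in M(\omega)$;
- $\alpha_j$ is supported on $A(j)$, and every action in $A(j)$ is a best response to $y_j$;
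- $\sum_a\alpha_j(a)u(a,\omega)\le W(\omega)$, with equality for $j\in M(\omega)$;
- $\sum_\omega\mu_0(\omega)W(\omega)\ge T$.

These conditions are linear, and they are feasible for some guess exactly when the answer is yes. ∎
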